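# The Size of the Active Set in Infinite Programs with Rough Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a separably-infinite program the infinite family of variables does not enter the infinite family of constraints, and a dual optimum needs only finitely many constraints. We couple the two families by a kernel of order $s$ and add a Gaussian field of roughness $\alpha$ to the right-hand side. For continuous kernels, almost surely the active set of every feasible point has upper box dimension at most $\max\{0,\alpha-s\}$. It is finite if $\alpha<1$ and the other constraint data are Hölder continuous with an exponent above $\alpha$.

For the obstacle program on the $k$-torus whose kernel is the Green function of $(-\Delta)^{\tau/2}$, with $0<\tau\le2$ and $s=\tau-k$, and whose obstacle is a fractional Gaussian field, the optimal active set almost surely has Hausdorff dimension exactly $\min\{k,\max\{0,\alpha-s\}\}$. For periodic frictionless elastic contact with such a surface, $0<\alpha<1$, this gives dimension $1+\alpha$. In that setting we also prove, up to logarithmic factors and over a stated range of loads, that contact area equals load divided by root mean square slope.

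**Key Words:** Infinite Programming, Separably-infinite Programming, Active Set, Gaussian Field, Obstacle Problem, Hausdorff Dimension, Rough Contact.

## 1. Introduction

Continuous games, obstacle problems and the contact of elastic bodies all lead to linear programs with a continuum of variables and a continuum of constraints. A basic question about such a program is how many of its constraints matter.

Charnes, Gribik and Kortanek [6] answered it for separably-infinite programs, where the two infinite families interact only through finitely many variables and equations. If the dual attains its value, then $n$ constraints suffice, $n$ being the number of free variables [6, Lemma 3]. This is what reduces the program to a finite nonlinear system [6, Section 4]. Games of finite rank have a similar property [18]. For general kernels, finiteness is often taken as a hypothesis, as in [19].

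Here the two families interact through a kernel of order $s$, for which $|t-r|^s$ is the model. The right-hand side is a Gaussian field of roughness $\alpha$, for which a field with Hölder index $\alpha$ is the model. We obtain three results.

* For continuous kernels and $\alpha>s$, the active constraints of any feasible point meet at most about $\|\eta\|\delta^{s-\alpha}$ cubes of side $\delta$, where $\|\eta\|$ is the total mass of the variables (Theorem 1).
* If $\alpha<1$ and the remaining constraint data have a larger Hölder exponent, every active set is finite (Theorem 2).
* For periodic obstacle programs of order $0<\tau\le2$ in any dimension, including those with unbounded kernels, we find the exact dimension of the optimal active set (Theorem 3). In the fractal range we also estimate its volume when the obstacle is cut off at a small wavelength (Theorem 4).

The closest earlier results are one-dimensional. Sinai [17] proved that the regular Lagrangian points of the inviscid Burgers equation with Brownian initial velocity have dimension $1/2$. She, Aurell and Frisch [16] conjectured dimension $H$ for fractional Brownian velocity of index $H$, and Molchan [14] proved it. The periodic analogue is the case $k=1$, $\tau=2$, $\alpha=1+H$ of Theorem 3. Discrete contact sets for Brownian motion appear in [1] and [10]. In higher dimensions, the generic regularity theory of [8], [9] concerns smooth obstacles.

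The case $k=2$, $\tau=1$ describes a rough surface pressed against an elastic half-space. The theories of Bush, Gibson and Thomas [5] and of Persson [15] predict that the true contact area is proportional to the load divided by the root mean square slope. For a self-affine surface this corresponds to a contact set of dimension $1+\alpha$. These predictions rest on approximate models and on computation; see also [7], [11]. We know of no earlier proof of either the dimension or the scaling.

## 2. An Expansion of a Separably-infinite Program

Let $S$ be a compact subset of the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, $k\ge1$. After a change of scale this includes every compact subset of $\mathbb R^k$. Let $Q$ be a compact metric space. Let $u:S\to\mathbb R^n$, $u_{n+1}:S\to\mathbb R$, $v:Q\to\mathbb R^m$ and $v_{m+1}:Q\to\mathbb R$ be continuous, and let $c\in\mathbb R^n$, $b\in\mathbb R^m$, $A\in\mathbb R^{m\times n}$.

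Until Section 4, the kernel $K$ is continuous on $S\times Q$. All measures are finite and non-negative. We write $K\eta(t)=\int K(t,r)\,d\eta(r)$ and $\|\eta\|=\eta(Q)$.

**Program P:** Minimize $c^Tx-\int v_{m+1}\,d\eta$ over $x\in\mathbb R^n$ and measures $\eta$ on $Q$, subject to
$$w(t):=u^T(t)x+K\eta(t)-u_{n+1}(t)\ge0\quad\text{for all }t\in S,\tag{1a}$$
$$Ax+\textstyle\int v\,d\eta=b.\quad//\tag{1b}$$

**Program D:** Maximize $\int u_{n+1}\,d\lambda-b^Ty$ over $y\in\mathbb R^m$ and measures $\lambda$ on $S$, subject to
$$\textstyle\int u\,d\lambda-A^Ty=c,\tag{2a}$$
$$\tilde w(r):=v^T(r)y-\textstyle\int K(t,r)\,d\lambda(t)-v_{m+1}(r)\ge0\quad\text{for all }r\in Q.\quad//\tag{2b}$$

With $K=0$ and finitely supported measures, these are the programs of [6].

We call $w$ the *slack* of $(x,\eta)$ and $\{t\in S:w(t)=0\}$ its *active set*. For feasible points, (1b) and (2a) show that the two objectives differ by $\int w\,d\lambda+\int\tilde w\,d\eta$. When the objectives agree, $\lambda$ is therefore supported in the active set, so bounds on active sets also bound optimal dual measures.

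## 3. Active Sets in Programs with a Kernel

A number $\rho=2^{-j}$, $j\ge0$, is *dyadic*. The *$\rho$-cubes* are the half-open cubes of the grid of mesh $\rho$ in $[0,1)^k$. Two of them are *adjacent* if their closures meet in $\mathbb T^k$. Let $N_\rho(E)$ be the number of $\rho$-cubes meeting $E$. Throughout, $\delta$ is a small dyadic number and
$$\Lambda=\log(1/\delta).$$

Fix a smooth $\psi:\mathbb R^k\to[0,1]$ which equals 1 on $[0,1]^k$ and is supported in $(-1,2)^k$. For a $\rho$-cube $I$ with $\rho\le1/4$, let $\psi_I$ be the corresponding rescaled copy on $\mathbb T^k$. It equals 1 on $I$ and vanishes on every $\rho$-cube not adjacent to $I$.

The following assumption is in force from now on.

**(A1)** We have $u_{n+1}=\bar u+g$, where $g$ is a centered Gaussian field on $S$ with continuous paths, and $u,\bar u$ are not random. There are $\alpha>0$ and $C_g$ such that the Cameron–Martin space $\mathcal H$ of $g$ contains every $\psi_I|_S$, with $\|\psi_I\|_{\mathcal H}\le C_g\rho^{-\alpha}$.

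We then say that $g$ has *roughness* $\alpha$. The principal example is the fractional Gaussian field
$$g(t)=\sum_{\xi\in2\pi\mathbb Z^k}\sigma_\xi\,(\chi_\xi\cos\xi\cdot t+\chi'_\xi\sin\xi\cdot t),\qquad\sigma_\xi\asymp(1+|\xi|)^{-\alpha-k/2},\tag{3}$$
with independent standard normal $\chi_\xi,\chi'_\xi$. Its Cameron–Martin norm is equivalent to the Sobolev norm of order $\alpha+k/2$, so (A1) follows by scaling.

We use two standard facts [3].

* If $h_1,\dots,h_\nu\in\mathcal H$ are linearly independent with Gram matrix $\Gamma$, then $g=\sum\zeta_ih_i+g'$, where $\zeta$ is centered normal with covariance $\Gamma^{-1}$ and is independent of $g'$.
* For a Borel set $\mathcal B\subset C(S)$, $h\in\mathcal H$ and $\varepsilon>0$, the Cameron–Martin formula and Hölder's inequality give
$$\mathbb P(g\in\mathcal B)\le e^{\|h\|_{\mathcal H}^2/(2\varepsilon)}\,\mathbb P(g\in\mathcal B-h)^{1/(1+\varepsilon)}.\tag{4}$$

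Fix an integer $d\ge1$. For a cube $J$ meeting $S$, let $V_J$ be the space of functions on $J\cap S$ spanned by the components of $u$ and the polynomials of degree less than $d$. Put
$$e_J(U)=\min_{f\in V_J}\ \sup_{J\cap S}|U-f|.$$
The next assumption is needed only for Theorem 1.

**(A2)** The kernel has *order* $s>0$. That is, for some $d$ and $C_K\ge1$, all $r\in Q$ and all dyadic $\rho$,
$$\sum_Je_J(K(\cdot,r))\le C_K\rho^s,$$
where the sum is over the $\rho$-cubes meeting $S$.

For example, $|t-r|^s$ has order $s$. On a cube at distance $i\rho$ from $r$ the approximation error is $O(\rho^s(1+i)^{s-d})$, and these errors sum to $O(\rho^s)$ when $d>s+k$.

The first lemma says that, inside one cube, a member of $V_J$ can nearly touch $u_{n+1}$ from above in only a few subcubes.

**Lemma 1:** Let $L>0$. There are constants $M$ and $c_0\in(0,1)$ with the following property. Let $T$ be a power of two with $4\le T\le1/\delta$, and put $\gamma_\rho=c_0\rho^\alpha T^{-\alpha-k}$. Then the following holds with probability at least $1-\delta^k$.

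For every dyadic $\rho\ge T\delta$, every $\rho$-cube $J$ meeting $S$, and every $f\in V_J$ with $|f|\le\delta^{-L}$, at most $M\Lambda$ of the $(\rho/T)$-cubes $I\subset J$ meet $S$ and satisfy
$$\Big|\sup_{I\cap S}(u_{n+1}-f)\Big|\le\gamma_\rho.\tag{5}$$

*Proof:* Fix $\rho$, $J$, $f$ and pairwise non-adjacent subcubes $I_1,\dots,I_\nu$ meeting $S$. Decompose $g$ along the functions $\psi_{I_i}$, which are linearly independent on $S$. By Hadamard's inequality, the density of $\zeta$ is at most
$$(\det\Gamma)^{1/2}\le\big(C_g(\rho/T)^{-\alpha}\big)^\nu.$$
On $I_i\cap S$ we have $g=\zeta_i+g'$. Hence
$$Z_i:=\sup_{I_i\cap S}(u_{n+1}-f)=\zeta_i+\sup_{I_i\cap S}(\bar u+g'-f).$$
Conditioning on $g'$ gives
$$\mathbb P\big(|Z_i|\le2\gamma_\rho\text{ for all }i\big)\le(4c_0C_gT^{-k})^\nu.$$
There are at most $T^{k\nu}$ choices of subcubes. If $4c_0C_g\le e^{-1}$, the probability that some choice succeeds is at most $e^{-\nu}$.

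The dimensions of the spaces $V_J$ are bounded, and $\gamma_\rho\ge c_0\delta^{\alpha+k}$. We can therefore choose $\gamma_\rho$-nets in the balls $\{f\in V_J:|f|\le\delta^{-L}\}$ so that the number of triples $(\rho,J,f)$ with $f$ in the net is at most $\delta^{-L_1}$, for a constant $L_1$. Take $\nu=\lceil(L_1+k)\Lambda\rceil$. With probability at least $1-\delta^k$, no triple has a successful choice.

On this event, suppose that $3^k\nu$ subcubes satisfy (5) for some $f$. We can select $\nu$ of them that are pairwise non-adjacent, and these form a successful choice for the nearest net point. This is a contradiction, so it suffices to take $M$ with $M\Lambda\ge3^k\nu$. //

Iterating Lemma 1 across scales gives a covering estimate.

**Lemma 2:** Let $L>0$ and $0<\varepsilon\le D$, and put $a=1+3(\alpha+k)/\varepsilon$. There is a constant $\kappa$ such that, for each sufficiently small $\delta$, the following holds with probability at least $1-\delta^k$.

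Let $E\subset S$ and $B\ge0$. Suppose that for every dyadic $\rho\ge\delta$ with $B\le\rho^{D-k}$ there is a function $U$ on $S$ such that, with $\theta=\rho^\alpha\Lambda^{-a}+\delta^\alpha\Lambda$,
$$|U|\le\delta^{-L}\ \text{ on }S,\tag{6a}$$
$$U\ge u_{n+1}-\theta\ \text{ on }S,\qquad U\le u_{n+1}+\theta\ \text{ on }E,\tag{6b}$$
$$\textstyle\sum_Je_J(U)\le B\rho^{\alpha-D},\tag{6c}$$
the sum being over the $\rho$-cubes meeting $S$. Then
$$N_\delta(E)\le\delta^{-\varepsilon}+\Lambda^\kappa B\delta^{-D}.$$

*Proof:* Apply Lemma 1 with $L+1$ in place of $L$. Let $T$ be the least power of two with $T^{\varepsilon/2}\ge2M\Lambda$. For small $\delta$ we have $4\le T\le\Lambda^{3/\varepsilon}$, and hence $\gamma_\rho\ge4\rho^\alpha\Lambda^{-a}$.

Put $\delta_1=\delta\Lambda^{(a+1)/\alpha}$, so that $T\delta\le\delta_1\le1$. For $\rho\ge\delta_1$ we have $\theta\le2\rho^\alpha\Lambda^{-a}\le\gamma_\rho/2$. We claim that for such dyadic $\rho$,
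$$N_{\rho/T}(E)\le M\Lambda\,N_\rho(E)+T^k\Lambda^aB\rho^{-D}.\tag{7}$$
If $B>\rho^{D-k}$, the last term exceeds the total number of $(\rho/T)$-cubes. Otherwise take $U$ as in the hypothesis, and consider two kinds of $\rho$-cube.

If $e_J(U)\le\gamma_\rho/2$, let $f\in V_J$ be a best approximation to $U$. Then $|f|\le\delta^{-L-1}$. By (6b), $u_{n+1}-f\le\gamma_\rho$ on $J\cap S$, and $u_{n+1}-f\ge-\gamma_\rho$ on $J\cap E$. Every subcube of $J$ meeting $E$ thus satisfies (5), so there are at most $M\Lambda$ of them.

By (6c), at most $2B\rho^{\alpha-D}/\gamma_\rho\le\Lambda^aB\rho^{-D}$ cubes have $e_J(U)>\gamma_\rho/2$. Each has $T^k$ subcubes. This proves (7).

Now start from $\rho=1$ and divide repeatedly by $T$. Since $M\Lambda\le T^{\varepsilon/2}/2\le T^D/2$, induction with (7) gives
$$N_\rho(E)\le\rho^{-\varepsilon/2}+2T^k\Lambda^aB\rho^{-D}$$
up to and including the first $\rho$ below $\delta_1$. This last $\rho$ is at least $\delta$, and $N_\delta(E)\le(\delta_1/\delta)^kN_\rho(E)$. Both $T$ and $\delta_1/\delta$ are bounded by fixed powers of $\Lambda$, so the result follows. //

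By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 2 holds for all sufficiently small dyadic $\delta$.

**Theorem 1:** Assume (A1) and (A2). Let $D\ge\alpha-s$ and $0<\varepsilon\le D$. There is a constant $\kappa$ such that almost surely, for all sufficiently small dyadic $\delta$, every pair $(x,\eta)$ with $|x|\le1/\delta$ and slack $w\ge-\delta^\alpha$ satisfies
$$N_\delta(\{t\in S:w(t)\le\delta^\alpha\})\le\delta^{-\varepsilon}+\Lambda^\kappa\|\eta\|\delta^{-D}.\tag{8}$$
In particular, almost surely the active set of every feasible point of Program P has upper box dimension at most $\max\{0,\alpha-s\}$.

*Proof:* Use Lemma 2 with $E=\{w\le\delta^\alpha\}$, $B=C_K\|\eta\|$, $L=k+1$ and $U=u^Tx+K\eta$.

If $B\le\rho^{D-k}$, then $\|\eta\|\le\delta^{-k}$, which gives (6a) for small $\delta$. Condition (6b) is immediate. Each $e_J$ is a continuous seminorm on $C(S)$ that vanishes on $u^Tx$. Therefore
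$$\sum_Je_J(U)\le\int\sum_Je_J(K(\cdot,r))\,d\eta(r)\le B\rho^s\le B\rho^{\alpha-D}.$$
This proves (8), after increasing $\kappa$ to absorb $C_K$. For the last assertion, let $D$ decrease to $\max\{0,\alpha-s\}$ along a sequence. //

**Remark 1:** The dimension bound cannot be lowered for any $s<\alpha\le s+k$. Choose $0<D'<\alpha-s$ with $s+D'$ not an integer, and a Cantor set $S$ with $N_\rho(S)\asymp\rho^{-D'}$. Let $Q$ be the unit ball of $C^{s+D'}(\mathbb T^k)$ with the uniform metric, and let $K(t,r)=r(t)$. This kernel has order $s$. The field (3) is almost surely a multiple of a member of $Q$. So with $n=m=0$ and $\bar u=0$, some feasible point has all of $S$ active.

For rough fields, dimension zero improves to finiteness.

**Theorem 2:** Assume (A1), and let $\alpha<\beta\le1$. Suppose that $u$, $\bar u$ and $K(\cdot,r)$ are Hölder continuous on $S$ with exponent $\beta$, uniformly in $r$. Then almost surely every feasible point of Program P has a finite active set.

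*Proof:* At a feasible point, the $\beta$-Hölder function $u^Tx+K\eta-\bar u$ lies above $g$ and equals $g$ on the active set. For some integer $R\ge1$, the active set is therefore contained in
$$E=\{t\in S:\ |g(t)|\le R,\ \ g(t')\le g(t)+R|t'-t|^\beta\text{ for all }t'\in S\}.$$
It suffices to show that $E$ is almost surely finite for each fixed $R$. Fix $0<\varepsilon<(\beta-\alpha)/(k+2)$.

*Step 1: the expected covering number.* Apply Lemma 2 to $g$ itself, with $D=\varepsilon$, $L=1$ and $B=\Lambda^{k(a+1)/(\beta-\alpha)}$. The condition $B\le\rho^{D-k}$ forces $\rho^{\beta-\alpha}\le\Lambda^{-a-1}$.

If $E$ is non-empty, then $g\le(k+1)R$ on $S$. On each $\rho$-cube $J$ meeting $E$, set $U=g(t_J)$ for some $t_J\in E\cap J$. Elsewhere set $U=(k+1)R$. Then $e_J(U)=0$ for all $J$, and the inequalities in (6b) hold with error at most $kR\rho^\beta$. For small $\delta$ this is at most $\rho^\alpha\Lambda^{-a}$.

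Thus $N_\delta(E)\le\delta^{-2\varepsilon}$ with probability at least $1-\delta^k$. Since $N_\delta(E)\le\delta^{-k}$ always,
$$\mathbb E\,N_\delta(E)\le2\delta^{-2\varepsilon}.\tag{9}$$

*Step 2: close pairs are rare.* Call two $\delta$-cubes $I,I'$ a *close pair* if they meet $S$, are not adjacent, and have $\operatorname{diam}(I\cup I')\le6k\delta$. Let $\mathcal A_I$ be the set of paths $g$ for which $I$ meets $E$, and let $\mathcal B=\mathcal A_I\cap\mathcal A_{I'}$. On $\mathcal B$, the quantity
$$Z=\sup_{I\cap S}g-\sup_{I'\cap S}g$$
satisfies $|Z|\le R_1\delta^\beta$, where $R_1=6kR$.

For $z\ge0$, subtracting $z\psi_{I'}$ leaves $g$ unchanged on $I$ and does not increase it anywhere. Hence $\mathcal B-z\psi_{I'}\subset\mathcal A_I$. The subtraction also increases $Z$ by exactly $z$. As $z$ runs over the multiples of $3R_1\delta^\beta$ in $[0,\delta^\alpha]$, these translates of $\mathcal B$ are therefore disjoint. There are at least $\delta^{\alpha-\beta}/(3R_1)$ of them, and $\|z\psi_{I'}\|_{\mathcal H}\le C_g$. By (4),
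$$\mathbb P(\mathcal B)^{1+\varepsilon}\le C\delta^{\beta-\alpha}\,\mathbb P(\mathcal A_I).$$

Each cube belongs to a bounded number of close pairs. Summing over the $O(\delta^{-k})$ pairs, and using (9) and Hölder's inequality, we get
$$\Big(\sum\mathbb P(\mathcal B)\Big)^{1+\varepsilon}\le C\delta^{\beta-\alpha-(k+2)\varepsilon}.$$
By Borel–Cantelli, almost surely $E$ meets both cubes of a close pair for only finitely many $\delta$. Two points whose distance in the maximum norm lies in $(2\delta,4\delta]$ belong to a close pair. So distances between points of $E$ are bounded below, and $E$ is finite. //

## 4. An Exact Dimension Formula for Obstacle Programs

We now take $S=Q=\mathbb T^k$ and fix $0<\tau\le2$. Put
$$s=\tau-k,$$
which may be zero or negative. Frequencies $\xi$ run over $2\pi\mathbb Z^k$.

Let $p$ be the symmetric stable probability density on $\mathbb R^k$ with Fourier transform $e^{-|\xi|^\tau}$. It is smooth, all its derivatives are integrable, and its moments of positive order less than $\tau$ are finite. Let $p_h$ be the periodization of $h^{-k/\tau}p(h^{-1/\tau}\cdot)$, and define
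$$G_h=\int_h^\infty(p_{h'}-1)\,dh',\qquad G=G_0.$$
The function $G$ has mean zero and Fourier coefficients $|\xi|^{-\tau}$ for $\xi\ne0$. It is the Green function of $(-\Delta)^{\tau/2}$. Moreover,
$$G_h=p_h*G,\qquad G_h-h\text{ increases to }G\text{ as }h\downarrow0.\tag{10}$$
In particular, $G$ is lower semicontinuous and bounded below. For $h=\ell^\tau\le1$ and an integer $d>\tau$,
$$|G_h|\le C\ell^{-k},\qquad\|\nabla^dG_h\|_{L^1}\le C\ell^{\tau-d}.\tag{11}$$
The first bound follows from the Fourier series, and the second from $\|\nabla^dp_h\|_{L^1}\le Ch^{-d/\tau}$.

We write $G\eta=G*\eta$. Let $f$ be a continuous *obstacle* and $b>0$ a *load*. The following is Program P with $n=m=1$ and $K(t,r)=G(t-r)$.

**Program O:** Minimize $x$ over $x\in\mathbb R$ and measures $\eta$ on $\mathbb T^k$, subject to
$$w(t)=x+G\eta(t)-f(t)\ge0\ \text{ for all }t,\qquad\|\eta\|=b.\quad//$$

The next lemma is the Gauss variational principle together with the domination principle of potential theory [13]. We include a proof for the periodic setting.

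**Lemma 3:** Program O has a unique optimal solution $(x^*,\eta^*)$. The measure $\eta^*$ is supported in the active set and has finite energy
$$\mathcal E(\eta^*)=\sum_{\xi\ne0}|\xi|^{-\tau}|\widehat{\eta^*}(\xi)|^2.$$

*Proof:* By (10), $\int G\eta\,d\mu$ is the bilinear form associated with $\mathcal E$ whenever $\eta$ and $\mu$ have finite energy. By weak compactness and lower semicontinuity, some $\eta^*$ of mass $b$ minimizes $\frac12\mathcal E(\eta)-\int f\,d\eta$. Its energy is finite, because that of Lebesgue measure is zero.

Choose $x^*$ so that $w^*=x^*+G\eta^*-f$ satisfies $\int w^*d\eta^*=0$. The first-order condition gives $\int w^*d\mu\ge0$ for every $\mu$ of mass $b$ and finite energy. Take $\mu$ with density $b\,p_h(t-\cdot)$ and let $h\to0$. By (10), $w^*(t)\ge0$ for every $t$. The set $\{w^*>0\}$ is open and $\eta^*$-null, so $\eta^*$ is supported in the active set. Fourier series and the continuity of $f$ also give
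$$\int w^*\,(p_h*\eta^*)\,dt\longrightarrow\int w^*d\eta^*=0\qquad(h\to0).\tag{12}$$

Now let $(x,\eta)$ be feasible, with slack $w$. Put $q=w^*-w\in L^1$ and $\varphi=\min\{q^+,1\}$, so that $0\le\varphi\le w^*$. For almost all $t,t'$,
$$(\varphi(t)-\varphi(t'))^2\le(\varphi(t)-\varphi(t'))(q(t)-q(t')).$$
Integrate this against $\frac12p_h(t-t')$. Since $\eta$ and $\eta^*$ have equal mass, we obtain
$$\sum_\xi(1-e^{-h|\xi|^\tau})|\hat\varphi(\xi)|^2\le\int\varphi\,(q-p_h*q)\,dt=\int_0^h\!\!\int\varphi\;p_{h'}*(\eta^*-\eta)\,dt\,dh'.$$
By (12) and $0\le\varphi\le w^*$, the right side is at most $o(h)$. Hence $\hat\varphi(\xi)=0$ for $\xi\ne0$, and $\varphi$ is constant almost everywhere. By (12) again, the constant is zero.

Thus $w\ge w^*$ almost everywhere, and integration gives $x\ge x^*$. If $x=x^*$, then $G\eta=G\eta^*$ almost everywhere, so $\eta=\eta^*$. //

We impose one more assumption.

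**(A3)** The field $g$ is given by (3). Let $g^\delta$ be the sum of its terms with $|\xi|\le1/\delta$. The obstacle is $g$ or $g^\delta$.

Write $\omega_f(z)=\max_t|f(t+z)+f(t-z)-2f(t)|$. By the Salem–Zygmund inequality [12, Chapter 6], almost surely the part of (3) with $2^{j-1}<|\xi|\le2^j$ has supremum norm $O(2^{-j\alpha}\sqrt j)$. By Bernstein's inequality, its second differences are at most $C\min\{1,4^j|z|^2\}$ times that norm.

Fix $\alpha'\le\alpha$ with $0<\alpha'<\tau$. Summing over $j$ gives, with a random constant $C$ independent of $\delta$,
$$\omega_g(z),\ \omega_{g^\delta}(z)\le C|z|^{\alpha'}\sqrt{\log(2+1/|z|)},\tag{13a}$$
$$\omega_{g^\delta}(z)\le C|z|^2\delta^{\alpha'-2}\Lambda^{1/2},\qquad|g-g^\delta|\le C\delta^{\alpha'}\Lambda^{1/2}.\tag{13b}$$
When $\alpha<\tau$ we take $\alpha'=\alpha$.

The lower bounds come from comparing the optimal measure with its translates. This is the classical difference-quotient method for variational inequalities. A related dimension bound for minimizers of interaction energies is in [2].

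**Lemma 4:** Assume (A3). Almost surely there is a constant $C$, independent of $b$ and $\delta$, such that the optimal measure $\eta$ for $g$ or $g^\delta$ satisfies
$$\sum_{|\xi|\le R}|\hat\eta(\xi)|^2\le b^2+CbR^{\tau-\alpha'}\sqrt{\log R}\qquad(R\ge2).\tag{14}$$
For the obstacle $g^\delta$, the measure has a density with
$$\|\eta\|_{L^2}^2\le b^2+Cb\,\delta^{\alpha'-\tau}\Lambda^{1/2}.\tag{15}$$

*Proof:* Let $\eta_z$ be the translate of $\eta$ by $z$. Since $w\ge0$ and $\int w\,d\eta=0$, we have $\int w\,d(\eta_z+\eta_{-z}-2\eta)\ge0$. This yields
$$\sum_{\xi\ne0}|\xi|^{-\tau}|\hat\eta(\xi)|^2(2-2\cos\xi\cdot z)\le b\,\omega_f(z).\tag{16}$$

Add the inequalities (16) over the $k$ coordinate vectors $z$ of length $1/R'$. On the shell $R'\le|\xi|<2R'$, the sum of the factors $2-2\cos\xi\cdot z$ is bounded below. By (13a), this shell contributes at most $CbR'^{\,\tau-\alpha'}\sqrt{\log(2+R')}$ to $\sum|\hat\eta|^2$. Summing over $R'=1,2,4,\dots$ up to $R$ gives (14).

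For $g^\delta$, divide (16) by $|z|^2$ and let $z\to0$ along each axis. Fatou's lemma and (13b) give
$$\sum_{\xi\ne0}|\xi|^{2-\tau}|\hat\eta(\xi)|^2\le Cb\,\delta^{\alpha'-2}\Lambda^{1/2}.$$
Since $\tau\le2$, the frequencies $|\xi|>1/\delta$ contribute at most $Cb\,\delta^{\alpha'-\tau}\Lambda^{1/2}$ to $\sum|\hat\eta|^2$. Together with (14), this proves (15). //

When $s\le0$ the kernel is unbounded and Theorem 1 does not apply. We can still use Lemma 2 after smoothing.

**Lemma 5:** Assume (A3) and $\alpha<\tau$. Let $D\ge\alpha-s$ and $0<\varepsilon\le D$. There is a constant $\kappa$ such that almost surely, for all sufficiently small dyadic $\delta$ and all $b>0$, the optimal active set $E$ for $g$ or $g^\delta$ satisfies
$$N_\delta(E)\le\delta^{-\varepsilon}+\Lambda^\kappa b\,\delta^{-D}.$$

*Proof:* Let $(x,\eta)$ be the optimal solution. By (13b), for either obstacle and small $\delta$,
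$$x+G\eta\ge g-\delta^\alpha\Lambda\ \text{ everywhere},\qquad x+G\eta\le g+\delta^\alpha\Lambda\ \text{ on }E.\tag{17}$$
We use Lemma 2 with $u_{n+1}=g$, $d=k+2$ and $L=3k+1$. Put $a_1=(a+1)/\alpha$ and $B=b\Lambda^{da_1}$.

Let $\rho\ge\delta$ be dyadic with $B\le\rho^{D-k}$. Then $b\le\rho^{\alpha-\tau}$ and $b\le\delta^{-k}$. Set
$$\ell=\rho\Lambda^{-a_1},\qquad h=\ell^\tau,\qquad U=x+G_h*\eta.$$
For small $\delta$ we have $\ell\ge\delta^2$.

*Condition (6b).* Since $p$ is symmetric and $\alpha<\tau$, (13a) gives
$$|p_h*g-g|\le\tfrac12\int p(z)\,\omega_g(\ell z)\,dz\le C\ell^\alpha\Lambda^{1/2}\le\rho^\alpha\Lambda^{-a}.$$
Convolving the first inequality of (17) with $p_h$ now shows that $U\ge g-\theta$. By (10), $U\le x+G\eta+bh$, and
$$bh\le\rho^\alpha\Lambda^{-a_1\tau}\le\rho^\alpha\Lambda^{-a}.$$
So $U\le g+\theta$ on $E$.

*Condition (6a).* By (11), the oscillation of $U$ is at most $Cb\ell^{-k}\le C\delta^{-3k}$. Also $|U-g|\le\theta$ on the non-empty set $E$. Hence $|U|\le\delta^{-L}$.

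*Condition (6c).* For $d>k$, a smooth function on a $\rho$-cube satisfies $e_J(U)\le C\rho^{d-k}\int_J|\nabla^dU|$; see [4, Section 4.3]. By (11),
$$\sum_Je_J(U)\le C\rho^{d-k}\,b\,\ell^{\tau-d}=Cb\rho^s\Lambda^{(d-\tau)a_1}\le B\rho^{\alpha-D}.$$

None of the smallness requirements on $\delta$ depends on $b$, so Lemma 2 gives the result. //

**Theorem 3:** Let $0<\tau\le2$ and $\alpha>0$, and let the obstacle be the field (3). Almost surely, for every load $b>0$, the support of the optimal measure and the optimal active set of Program O both have Hausdorff dimension and box dimension equal to
$$\min\{k,\ \max\{0,\ \alpha+k-\tau\}\}.$$
If $\alpha<\tau-k$, both sets are finite.

*Proof:* The support lies in the active set, and Hausdorff dimension never exceeds lower box dimension. It therefore suffices to bound the upper box dimension of the active set from above and the Hausdorff dimension of the support from below.

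The upper bound is trivial for $\alpha\ge\tau$. For $\alpha<\tau$ it follows from Lemma 5, on letting $D$ decrease to $\max\{0,\alpha-s\}$.

For the lower bound we may assume $\alpha>s$, and take $\alpha'>s$. Let $F$ be a multiple of the Fejér kernel such that $F\ge0$, $F(t)\ge1$ for $|t|\le\delta$, $|\hat F|\le C\delta^k$, and $\hat F$ is supported in $|\xi|\le C/\delta$. By (14),
$$(\eta\times\eta)\{|t-t'|\le\delta\}\le\sum_\xi\hat F(\xi)|\hat\eta(\xi)|^2\le C(b^2+b)\,\delta^{\alpha'-s}\Lambda^{1/2}.$$
Hence $\iint|t-t'|^{-D'}d\eta\,d\eta<\infty$ for every $0<D'<\alpha'-s$. A set carrying a non-zero measure with this property has Hausdorff dimension at least $D'$ [12, Chapter 10]. Taking $\alpha'=\alpha$ if $\alpha<\tau$, and letting $\alpha'$ increase to $\tau$ otherwise, gives the lower bound.

Finally, if $\alpha<s$, then $k=1$ and $s\le1$. The Fourier series of $G$ shows that $G$ is Hölder continuous with every exponent $\beta\in(\alpha,s)$, and Theorem 2 applies. //

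The same lemmas describe how the active set grows with the load.

**Theorem 4:** Assume (A3), with $\max\{0,\tau-k\}<\alpha<\tau\le2$, and let $\varepsilon>0$. Let $W(b,\delta)$ be the Lebesgue measure of the optimal active set for the obstacle $g^\delta$ and load $b$. There is a constant $\kappa$ such that almost surely, for all sufficiently small dyadic $\delta$ and all $b>0$,
$$\Lambda^{-1}\min\{1,\ b\,\delta^{\tau-\alpha}\}\ \le\ W(b,\delta)\ \le\ \delta^{k-\varepsilon}+\Lambda^\kappa\,b\,\delta^{\tau-\alpha}.$$

*Proof:* We may assume $\varepsilon\le\alpha-s$. The upper bound follows from $W\le\delta^kN_\delta(E)$ and Lemma 5 with $D=\alpha-s$.

For the lower bound, $\eta$ is carried by $E$, so $b^2\le W\|\eta\|_{L^2}^2$ by the Cauchy–Schwarz inequality. By (15),
$$W\ge\Big(1+\frac{C\Lambda^{1/2}}{b\,\delta^{\tau-\alpha}}\Big)^{-1},$$
which gives the claim for small $\delta$. //

**Remark 2:** Take $k=2$, $\tau=1$ and $0<\alpha<1$. In suitable units, $G\eta$ is the surface displacement of a linearly elastic half-space under the periodic pressure $\eta$. The slack is the gap between the half-space and a rigid surface of height $f$. The energy minimizer in Lemma 3 is the frictionless contact pressure at mean load $b$.

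By Theorem 3, the contact set for the surface (3), whose Hurst exponent is $\alpha$, has dimension $1+\alpha$. The truncated surface $g^\delta$ has root mean square slope comparable to $\delta^{\alpha-1}$. For loads $\delta^{1+\alpha-\varepsilon}\le b\le\delta^{\alpha-1}$, Theorem 4 shows that its contact area equals load divided by slope, within a power of $\log(1/\delta)$.

**Remark 3:** For $\tau=2$, Program O is the classical obstacle problem. For $k\ge2$ and $0<\alpha<2$, its contact set has dimension $k-2+\alpha$.

## 5. Conclusion

We have measured what becomes of the finite support property of separably-infinite programs when the two infinite families are coupled by a kernel. The governing quantity is $\alpha-s$. Its positive part bounds the dimension of every active set under (A1) and (A2). For periodic obstacle programs it is the exact dimension throughout the range from $0$ to $k$. When $\alpha>s$, the optimal measure of these programs has infinite support, so no system in finitely many atoms, such as that of [6], can describe it.

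Several questions are not settled here. For $\alpha=s$, and for $1\le\alpha<s$, we prove dimension zero but not finiteness. The exact formula is proved only for the kernels of Section 4. Finally, Theorem 4 retains logarithmic factors, whereas the theories of contact predict a constant of proportionality.
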